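# The last oscillators to synchronize: cluster kinetics with leaky charging and fixed pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical leaky integrate-and-fire oscillators, $\dot x=S_0-\gamma x$ with $0<\gamma<S_0$, coupled all-to-all and started from independent uniform voltages. A firing cluster emits a pulse $K/N$ whatever its size, and there are no chain reactions. We ask which oscillators are the last to synchronize. For fixed $K$ and $N\to\infty$, we prove that the cluster density decays like $1/t$, while cluster sizes spread between two scales $t^{1\pm b}$, where $b=\gamma/(2S_0-\gamma)$. Up to powers of $\log N$, a giant cluster forms after $N^{1-\gamma/2S_0}$ cycles, full synchrony takes at least $N$ cycles, and the last cluster to merge with the giant has $N^{1-b}$ members. These members were among the first to fire. As $K\to0$, we also obtain every individual cluster density explicitly.

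## I. Introduction

A heart beats because its pacemaker cells fire together. Peskin [1] idealized these cells as leaky integrate-and-fire oscillators that excite one another with brief pulses. Mirollo and Strogatz [2] proved that such a population, coupled all-to-all, synchronizes from almost every initial state.

The route to synchrony is an aggregation process. Bottani [3] studied it by following the gaps between synchronized groups. O'Keeffe, Krapivsky and Strogatz [4] derived rate equations for the cluster densities, both for linear charging and for "scrambler" oscillators, whose voltages are randomized at every firing. For scramblers with a pulse independent of cluster size, they found that the cluster density decays algebraically. O'Keeffe [5] extended the rate equations to nonlinear charging curves, assuming that clusters of each size start every period uniformly spread in voltage. Gwon and Cho [6] later proposed a scaling form for the scrambler's cluster sizes and tested it numerically. Recent work [7] computes the probability of eventual synchrony for linear charging, and for small populations with convex charging. We know of no rigorous description of the cluster sizes in the leaky model from uniform initial voltages.

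Rate equations count clusters without recording who belongs to them. So they leave a simple question aside: *which oscillators are the last to synchronize, and how many of them are there?*

We answer this for the fixed-pulse rule of [5, Sec. III C]. The answer is that the population remembers its first firing order. Oscillators that started near threshold aggregate with one exponent, those that started lower aggregate with another, and both exponents vary continuously with the leak. We prove this for the deterministic dynamics with no closure assumption, following the process until the number of clusters is a power of $\log N$.

## II. The model

Each of $N$ oscillators has a voltage $x_i\in[0,1]$ obeying $\dot x_i=S_0-\gamma x_i$, with $0<\gamma<S_0$. A *cluster* is a maximal set of oscillators with equal voltage. When a cluster reaches $1$ it fires, and every other voltage jumps from $x$ to $\min(x+K/N,1)$. Oscillators brought to $1$ are *absorbed*: they emit no pulse, and they reset to $0$ with the firing cluster. The initial voltages are independent and uniform on $[0,1]$.

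We allow $K$ to depend on $N$, subject to $0<K\le K_0$. The free period is $T=\gamma^{-1}\log a$, and we write

$$
a=\frac{S_0}{S_0-\gamma},\qquad \mu=\frac1a,\qquad b=\frac{a-1}{a+1}=\frac{\gamma}{2S_0-\gamma},\qquad \kappa=\frac{a^2-1}{2a}=\sinh\gamma T. \tag{1}
$$

Put $L=\log N$. The positive constants $C$ (large) and $\alpha$ (small), and those implied by $O(\cdot)$ and $\asymp$, depend only on $S_0,\gamma,K_0$. "With high probability" (w.h.p.) means with probability tending to $1$ as $N\to\infty$. Powers of $L$ are not optimized.

## III. Results

Label the oscillators $1,\dots,N$ in decreasing order of initial voltage. By the standard representation of uniform spacings [8], we may take

$$
1-x_i(0)=\frac{E_0+\dots+E_{i-1}}{E_0+\dots+E_N}, \tag{2}
$$

where the $E_i$ are independent exponentials of mean one.

Let $t_n(i)$ be the time of the $n$th reset of oscillator $i$. The dynamics preserves cyclic order, so

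$$t_n(1)\le\dots\le t_n(N)\le t_n(N+1):=t_{n+1}(1).$$

We call *gap* $i$ *open* after cycle $n$ if $t_n(i)<t_n(i+1)$. A closed gap never reopens. The open gaps cut the ring of labels into the clusters present after cycle $n$. Let $Nc(n)$ be the number of these clusters and $Nc_j(n)$ the number of size $j$.

Define $q_i=(i-1)/N$ and

$$
\theta_n=1+\kappa Kn,\qquad w_n(q)=(1-q)\,\theta_n^{(1-b)/2}+q\,\theta_n^{(1+b)/2},\qquad \omega=\sqrt K+L^{-2}. \tag{3}
$$

Call $n\ge1$ *admissible* if $\theta_n\le NL^{-70}$. Our main result says that the mean cluster size near label $qN$ is about $w_n(q)^2$.

**Theorem 1.** *W.h.p., the following hold for all admissible $n$ simultaneously.*

*(a) The total cluster density is*

$$
c(n)=\frac1{\theta_n}\left[1+O\!\left(\frac{\sqrt K}{(1+\log\theta_n)^2}+L^{-2}\right)\right].
$$

*(b) For $1\le m<m'\le N+1$, the number of open gaps among $m,\dots,m'-1$ is*

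$$
e^{O(\omega)}\,\frac{m'-m}{w_n(q_m)\,w_n(q_{m'})}+O(L^{62}).
$$

*(c) Gap $i<N$ is open if $E_i>2\log w_n(q_i)+C\omega$. It is closed if*

$$E_i<2\log w_n(q_i)-C\omega-C\log(1+KL^{54}).$$

We prove this in Sections III A–C and draw its consequences in Sections III D–E. Throughout, we assume that for all intervals $I\subset\{0,\dots,N\}$ and all integers $x\ge0$,

$$
\begin{gathered}
\max_i E_i\le2L,\qquad \sum_i e^{E_i/2}\le3N,\\
\Big|\sum_{i\in I}E_i-|I|\Big|\le L^{-4}|I|+L^6,\qquad \#\{i\in I:E_i>x\}\ge\tfrac12|I|e^{-x}-L^2.
\end{gathered} \tag{4}
$$

These bounds hold w.h.p. by the law of large numbers and Chernoff's inequality.

### A. Gap dynamics

We use the familiar coordinate in which charging is a rescaling (see, e.g., [7]). The variable $u=a-(a-1)x$ obeys $\dot u=-\gamma u$. It falls from $a$ at reset to $1$ at threshold, and a pulse lowers it by $\beta=(a-1)K/N$. With $\lambda=(E_0+\dots+E_N)/(a-1)$, set

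$$
y_n(i)=\lambda a^{1-n}e^{\gamma t_n(i)},\qquad p_n(i)=\beta y_n(i),\qquad G_n(i)=y_n(i+1)-y_n(i).
$$

These are the rescaled position, pulse and gap length. Let $\chi_n(i)$ be $1$ if gap $i$ is open after cycle $n$, and $0$ otherwise.

Consider $\lambda a^{1-n}e^{\gamma t}u_i(t)$ between resets $n-1$ and $n$ of oscillator $i$. It starts at $y_{n-1}(i)$, changes only at firings, and ends at $y_n(i)$. Let $r_n(i)\in[0,p_n(i)]$ be the unused part of the final pulse, so that $r_n(i)=p_n(i)$ when $i$ belongs to the firing cluster. Summing over firing times $t$ gives

$$
y_n(i)-r_n(i)=y_{n-1}(i)-\beta\lambda a^{1-n}\sum_{t_{n-1}(i)<t\le t_n(i)}e^{\gamma t}. \tag{5}
$$

Here $t_0(i)=0$ and $y_0(i)=\lambda u_i(0)$ for $i\le N$, while label $N+1$ stands for oscillator $1$ one cycle later.

Subtracting (5) at consecutive labels yields

$$
D_n(i)-r_n(i)=G_n(i)+p_n(i+1)\chi_n(i)-r_n(i+1), \tag{6}
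$$

where $D_1(i)=E_i$ for $i<N$, $D_1(N)=aE_0+E_N+p_1(1)$, and

$$
D_{n+1}(i)=G_n(i)+\mu\,p_n(i+1)\chi_n(i). \tag{7}
$$

If gap $i$ is open, then $i+1$ belongs to a firing cluster, and the right side of (6) is $G_n(i)>0$. Otherwise it is $-r_n(i+1)\le0$. Hence

$$
G_n(i)=\big(D_n(i)-r_n(i)\big)_+. \tag{8}
$$

Write $\pi_n=p_n(1)$ and $P_n=\pi_1+\dots+\pi_n$. No cycle lasts longer than $T$, so $p_n(i)$ is nonincreasing in $n$. It is nondecreasing in $i$, and

$$\pi_n\le p_n(i)\le a\pi_n\le CK.$$

For now we consider only admissible $n$ with $P_{n-1}\le L^2$, and call these *in range*. The extra condition will prove redundant. In range, (7) and (8) give $G_n(i)\le CL^2$.

For $i<N$, put $g=1+\mu\beta$ and $p_0(i)=0$, and define

$$
V_n(i)=\sum_{l=1}^n g^{1-l}\big(r_l(i)-\mu p_{l-1}(i)\big),\qquad M_n(i)=\max_{1\le l\le n}V_l(i)\ge0,
$$

with $V_0=M_0=0$. Iterating (7) and (8), with $p_n(i+1)=p_n(i)+\beta G_n(i)$, shows that

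$$
\chi_n(i)=1\iff E_i>M_n(i),\quad\text{and then}\quad G_n(i)=g^{n-1}\big(E_i-V_n(i)\big). \tag{9}
$$

Since $g^n=1+O(L^{-70})$,

$$
V_n(i)=H_n(i)-B_n(i)+\mu p_n(i)+O(L^{-68}), \tag{10}
$$

where

$$
H_n(i)=(1-\mu)\sum_{l\le n}p_l(i),\qquad B_n(i)=\sum_{l\le n}\big(p_l(i)-r_l(i)\big).
$$

So each gap is steadily eroded by $H_n(i)$. This resembles the Carr–Penrose model of Ostwald ripening [9], except that the erosion rate depends on position.

The term $B_n$ is a correction. If oscillator $i$ is itself absorbed, only part of the pulse is left to erode gap $i$. If that gap stays open, we say it receives a *bonus* $p_l(i)-r_l(i)>0$.

*Stage* $s=0,1,\dots$ consists of the cycles in range with $s\le P_{n-1}<s+1$. The pulses $p_n(i)$ in one stage sum to at most a constant $C_1$. For an interval $I$ of gaps, let

$$k_n(I)=\sum_{i\in I}\chi_n(i),\qquad \Lambda_n(I)=\sum_{i\in I}G_n(i).$$

The next lemma replaces the uniformity assumption of [5]. It says that open gaps have mean length close to one everywhere. It is proved in the Appendix.

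**Lemma 1.** *W.h.p., for all $n$ in range and all intervals $I$, we have $\pi_n\le CK(1+P_n)^{-10}$ and*

$$
|\Lambda_n(I)-k_n(I)|\le\epsilon_nk_n(I)+L^{60},\qquad \epsilon_n=C\big(\sqrt K(1+P_n)^{-2}+L^{-4}\big). \tag{11}
$$

*Moreover, no gap $i<N$ receives more than $L^{54}$ bonuses in one stage.*

### B. Total cluster density

Fix $I=\{m,\dots,m'-1\}$ and drop it from the notation. Let

$$Q_n=\sum_{i\in I}p_n(i+1)\chi_n(i),\qquad W_n=\Lambda_n+Q_n.$$

When (6) is summed over $I$ at cycle $n+1$, the $r$ terms telescope:

$$
W_{n+1}=W_n-(1-\mu)Q_n+O(\pi_n). \tag{12}
$$

To evaluate $Q_n$, replace $\chi_n(i)$ by $G_n(i)$. Since $p_n$ is monotone in $i$, summation by parts and (11) bound the error by $C\pi_n(\epsilon_nk_n+L^{60})$. With $\bar p_n=\frac12\big(p_n(m)+p_n(m')\big)$, we have exactly

$$
\sum_{i\in I}p_n(i+1)G_n(i)=\bar p_n\Lambda_n+\frac\beta2\sum_{i\in I}G_n(i)^2,
$$

and the last term is $O(\pi_nL^2)$.

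Let $n_0$ be the first cycle at which $\epsilon_n$ is below a sufficiently small constant. For $n\ge n_0$, the quantities $k_n,\Lambda_n,W_n$ agree up to factors $1+O(\epsilon_n)$ and additive errors $O(L^{60})$. So (12) becomes

$$
W_{n+1}=W_n\exp\big[-(1-\mu)\bar p_n+O(\pi_n\epsilon_n)\big]+O(\pi_nL^{60}), \tag{13}
$$

with multiplier at most one.

For $n\le n_0$, we have $H_n=O(\omega)$, and each of $k_n,\Lambda_n,W_n$ equals $e^{O(\omega)}|I|+O(L^{60})$. Indeed, if $n_0=1$, then $K$ is small and $G_1(i)=E_i+O(K)$ for $i<N$, so this follows from (4) and (11). If $n_0>1$, then $K\ge\alpha$ and $P_n\le C$. Only constant factors are then claimed, and they follow from (4) because $|G_n(i)-E_i|\le C$ for $i<N$.

Now iterate (13), using $\sum\pi_n\epsilon_n\le C\omega$ and $\sum\pi_n\le CL^2$. With $U_n(m)=e^{-H_n(m)/2}$, each of $k_n(I),\Lambda_n(I),W_n(I)$ equals

$$
e^{O(\omega)}\,|I|\,U_n(m)\,U_n(m')+O(L^{62}). \tag{14}
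$$

Take $I$ to be the whole ring. Then $\Lambda_n=ay_{n+1}(1)-y_n(1)$, while (5) gives $0\le y_n(1)-y_{n+1}(1)\le\mu Q_n$. Therefore

$$
K\Lambda_n/N\le\pi_n\le KW_n/N. \tag{15}
$$

Also $H_n(1)=(1-\mu)P_n$ and $H_n(N+1)=aH_n(1)+O(K)$. Since $\kappa=(1-\mu)(1+a)/2$, equations (14) and (15) give

$$
\pi_n=Ke^{O(\omega)}e^{-\kappa P_n}+O(KL^{62}/N).
$$

Thus $z_n=e^{\kappa P_n}$ satisfies $z_0=1$, $z_n\le Cz_{n-1}$, and

$$z_n-z_{n-1}=\kappa K\big[e^{O(\omega)}+O(z_nL^{62}/N)\big].$$

By induction,

$$
e^{\kappa P_n}=e^{O(\omega)}\theta_n,\qquad \pi_n=e^{O(\omega)}K/\theta_n. \tag{16}
$$

In particular $P_n\le CL$, so every admissible cycle is in range. We also get $k_n\asymp W_n\asymp N/\theta_n$ and $t_n(1)=nT-\gamma^{-1}\log\theta_n+O(1)$. Cycles and time are therefore asymptotically proportional.

For the sharp amplitude, return to (13) with $n\ge n_0$. We have $\pi_n-\pi_{n+1}\le\beta\mu Q_n\le C\pi_n^2$, so $(1-\mu)\bar p_n=\kappa\pi_n(1+O(\epsilon_n))$. Using (15),

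$$
N/W_{n+1}-N/W_n=\kappa K\big(1+O(\epsilon_n)\big).
$$

Sum this from $N/W_{n_0}=\theta_{n_0}+O(\omega)$. By (16), $1+P_n\asymp1+\log\theta_n$, and

$$K\sum_{l<n}(1+\log\theta_l)^{-2}\le C\theta_n(1+\log\theta_n)^{-2}.$$

This proves (a) for $n\ge n_0$. For $n<n_0$, part (a) already follows from $k_n\asymp N/\theta_n$.

### C. Where the clusters lie

Equation (14) applies to the whole ring and also to its two pieces on either side of a label $m$. The counts must add. Writing $q=q_m$, and using $N/\theta_n\ge L^{70}$ to absorb the additive errors, we get

$$
U_n(m)\big[qU_n(1)+(1-q)U_n(N+1)\big]=e^{O(\omega)}U_n(1)U_n(N+1).
$$

By (16), $U_n(1)=e^{O(\omega)}\theta_n^{-(1-b)/2}$ and $U_n(N+1)=e^{O(\omega)}\theta_n^{-(1+b)/2}$. Hence

$$
H_n(m)=2\log w_n(q_m)+O(\omega). \tag{17}
$$

Substitution in (14) proves (b).

By (10), $M_n(i)\le H_n(i)+C\omega$, which gives the first half of (c). For the second half, let gap $i$ be open. By Lemma 1 and (16), its total bonus is

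$$
B_n(i)\le\sum_{s\ge0}\min\big(C_1,\;CKL^{54}e^{-\kappa s}\big)\le C\log(1+KL^{54}).
$$

Since $E_i>V_n(i)$, equations (10) and (17) finish the proof of Theorem 1. ∎

### D. Individual cluster densities

The mean cluster size is about $\theta=\theta_n$. But at late times most clusters are far smaller than this, and most oscillators belong to clusters that are far larger.

**Theorem 2.** *(a) Fix $K$, $n$ and $j$ with $C\theta^{1-b}\le j\le\theta^{1+b}/C$. Then w.h.p., with constants independent of $n$ and $j$,*

$$
\sum_{i\le j}ic_i\asymp\Big(\frac j{\theta^{1+b}}\Big)^{1/2},\qquad \frac1c\sum_{i>j}c_i\asymp\Big(\frac{\theta^{1-b}}j\Big)^{1/2}.
$$

*(b) Let $N\to\infty$ with $K\to0$ and $\theta_n\to\theta\in(1,\infty)$. Then for each $j$, in probability,*

$$
c_j\to\int_0^1w(q)^{-4}\big(1-w(q)^{-2}\big)^{j-1}dq,\qquad w(q)=(1-q)\theta^{(1-b)/2}+q\,\theta^{(1+b)/2}.
$$

Part (a) is the integrated form of a $j^{-3/2}$ law between the two scales $\theta^{1\mp b}$.

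*Proof.* Call gap $i$ *sure* if $E_i>2\log w_n(q_i)+C\omega$. These events are independent, and by Theorem 1(c) sure gaps are open.

(a) Write $w=w_n$. For $2w(0)\le v\le w(1)$, let $q(v)$ solve $w(q)=v$. Then $q(v)\asymp v/w(1)$. By Theorem 1(b), at most $CN/(vw(1))$ open gaps have labels above $q(v)N$.

Take $v=\sqrt j$ and count the two sides of $q(v)N$ separately. This shows that clusters of size at most $j$ hold at most $CN\sqrt j/w(1)$ oscillators. It also shows that at most $CN/(\sqrt j\,w(1))$ clusters are larger than $j$. Since $c\asymp1/(w(0)w(1))$, both upper bounds follow.

Next take $v=\sqrt j/A$, with $A$ a large constant. Each gap below $q(v)N$ is sure with probability at least $\alpha A^2/j$. By the law of large numbers, at least half of the oscillators there have a sure gap among the nearest $\lfloor j/2\rfloor$ gaps on each side. This gives the first lower bound.

Finally, apply the first estimate at $j$ and at $A'j$, for a large constant $A'$. At least $\alpha N\sqrt j/w(1)$ oscillators lie in clusters with sizes in $(j,A'j]$. Dividing by $A'j$ gives the second lower bound.

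(b) Here $\omega\to0$, and $\int_0^1w^{-2}dq=1/\theta$. So there are $N/\theta+o(N)$ sure gaps, and by Theorem 1(a) only $o(N)$ other gaps are open. Each extra cut changes $Nc_j$ by at most two. The law of large numbers for the independent sure cuts gives the formula. ∎

### E. The giant cluster and the last to join it

We can now answer the question in the Introduction.

**Theorem 3.** *There are constants $A,A'$ such that the following hold for admissible $n=n(N)$.*

*(a) If $\theta_n^{1+b}/N\to0$, the largest cluster holds a fraction of the oscillators that tends to $0$ in probability.*

*(b) Suppose $\theta_n^{1+b}\ge NL^{A+1}$, and put $\nu=N^2/\theta_n^{1+b}$. W.h.p., all labels above $\nu L^A$ lie in one giant cluster, and at least $\nu/L$ oscillators lie outside it.*

*(c) W.h.p., the system is not synchronized after the last admissible cycle. From then on, every cluster other than the giant has at least $N^{1-b}L^{-A'}$ members, all with labels below $N^{1-b}L^{A'}$.*

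*(d) Suppose $K\le L^{-55}$ and $\theta_n^{1+b}/N\to\tau\in(0,\infty)$. The points $q_i$ of the open gaps $i<N$ converge in law, on compact subsets of $(0,1]$, to a Poisson process of intensity $dq/(\tau q^2)$.*

*Proof.* (a) Every gap $i<N$ is sure with probability at least $\alpha\theta_n^{-1-b}\gg1/N$. So each fixed macroscopic interval contains a sure gap w.h.p.

(b) Call a gap *possible* if Theorem 1(c) does not force it to be closed. These events are independent, with probabilities at most $L^C/w_n(q_i)^2\le L^C\nu/(i-1)^2$. For large $A$, the sum of these probabilities over $i\ge\nu L^A$ tends to zero.

For $i\le4\nu/L$, admissibility gives

$$w_n(q_i)^2\le2\theta_n^{1-b}+2i^2/\nu\le C\nu/L^2.$$

Hence $[\nu/L,2\nu/L]$ and $[3\nu/L,4\nu/L]$ each contain a sure gap w.h.p. The oscillators between these two gaps are outside the giant.

(c) At the last admissible cycle, $\theta_n\asymp NL^{-70}$, so order $L^{70}$ clusters remain. By (b), all open gaps except perhaps gap $N$ have labels below $N^{1-b}L^C$.

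Each gap is possible with probability at most $L^CN^{b-1}$. Put $d=N^{1-b}L^{-A'}$. For large $A'$, a first-moment bound shows that w.h.p. no two possible gaps in that region are within $d$ of each other, and none has label below $d$. Later mergers only remove cuts, so the claim follows.

(d) The two thresholds in Theorem 1(c) now equal $2\log w_n(q_i)+o(1)$. Also $N/w_n(q)^2\to1/(\tau q^2)$, uniformly away from $q=0$. The Poisson limit theorem for independent rare events applies. ∎

For fixed $K$, the giant thus forms after $N^{1/(1+b)}=N^{1-\gamma/2S_0}$ cycles, up to powers of $L$. For example, take $S_0=2$ and $\gamma=1$. Cluster sizes spread from $t^{2/3}$ to $t^{4/3}$, the giant appears near time $N^{3/4}$, and the last cluster to merge with it has about $N^{2/3}$ members.

## IV. Scope of the analysis

### A. The uniformity assumption

The assumption used in [5] is partly right. By Lemma 1, the clusters taken together do become evenly spread in the coordinate $y$. However, it misses two effects.

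First, clusters of different sizes are not mixed. Small ones lead the firing order and large ones follow. The cause is visible in $p_n(N+1)\approx a\,p_n(1)$: the leak crowds the later oscillators together, so their gaps erode up to $a$ times faster in every cycle.

Second, neighbors are not placed independently. A cluster that has just reset lies more than $K/N$ below the one ahead. At late times, the leak shrinks this margin only to about $K/(aN)$ before the next pulse from that neighbor arrives. The fixed-pulse formula in [5], evaluated over a free period, gives a loss of $K(a+1)c^2/2$ per cycle. Theorem 1 corresponds to a loss of $K\kappa c^2$, which is smaller by the factor $1-1/a=\gamma/S_0$.

For $\gamma\le0$ the margin never shrinks, and no oscillator is absorbed after its first reset. This is why we took $\gamma>0$.

### B. The final mergers

Theorem 3 locates the last clusters and gives their sizes. For fixed $K$, it also shows that full synchrony needs at least order $NL^{-70}$ cycles. We do not prove a matching upper bound, because our estimates stop when about $L^{70}$ clusters remain. The explicit limit laws, Theorems 2(b) and 3(d), require weak coupling. For fixed $K$ we obtain the amplitude of $c$ and the exponents, but no limiting size distribution.

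## V. Conclusion

We have followed leaky oscillators with fixed pulses from uniform initial voltages to the last few clusters. The total cluster density obeys an ordinary $1/t$ law, but this hides two size scales whose exponents depend on the leak. Almost all oscillators synchronize long before the process ends, and the holdouts come from among those that fired first.

Several extensions suggest themselves. One is the law of the synchronization time. Another is the dependence of the exponents on the initial voltage distribution. A third is the rule in which the pulse is proportional to cluster size. That case needs a new idea, since our proof uses the monotonicity of the rescaled pulse along the firing order.

## Appendix: proof of Lemma 1

If $M_n(i)$ depended only on $E_1,\dots,E_{i-1}$, memorylessness would make the excesses $E_i-M_n(i)$ of open gaps independent exponentials. Global feedback spoils this. We restore it by approximating $M_n$ from a small deterministic family of such sequences and taking a union bound, as in the Occam arguments of learning theory [10]. Put $\delta=L^{-4}$.

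### 1. The pulses decay

Let $\ell_j=\ell_0\rho^j$, with $\ell_0$ and $\rho$ large constants. Let $\hat n_j$ be the first cycle with $P_n\ge\ell_j$, and put $\hat y_j=y_{\hat n_j}(1)/N$. Let $Nd_j$ be the number of gaps that close in cycles $\hat n_j,\dots,\hat n_{j+1}$, so that $\sum d_j\le2$.

Suppose $\hat n_{j+1}$ is in range, and take $n\le\hat n_{j+1}$ with $P_n\ge\ell_{j+1}/2$. Then $H_n(i)\ge(1-\mu)\ell_{j+1}/2$ and $B_{\hat n_j}(i)\le2a\ell_j$. By (9) and (10), every open gap $i<N$ satisfies

$$
G_n(i)\le2(E_i-\alpha\ell_{j+1})_++2\big(B_n(i)-B_{\hat n_j}(i)\big).
$$

A firing gives a bonus to at most one gap, and only if it closes another. So the last terms sum to at most $2a\pi_{\hat n_j}Nd_j\le CNd_j\hat y_j$. By (4), the length of the whole ring satisfies

$$
\Lambda_n/N\le Ce^{-\alpha\ell_{j+1}}+CL^2/N+Cd_j\hat y_j.
$$

There are at least $\alpha\ell_{j+1}$ such cycles before $\hat n_{j+1}$. Iterating $y_{n+1}(1)=\mu\big(y_n(1)+\Lambda_n\big)$ over them, and using $\ell_{j+1}\le2L^2$, gives

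$$\hat y_{j+1}\le C\ell_{j+1}^{-11}+Cd_j\hat y_j.$$

Hence $v_j=\ell_j^{10}\hat y_j$ obeys $v_{j+1}\le(1+Cd_j)v_j+C/\ell_{j+1}$, and so is bounded. By monotonicity, $\pi_n\le CK(1+P_n)^{-10}$ throughout the range.

### 2. A short description of the early cycles

Let $n_1=\lceil L^{20}\rceil$. Call $(y_n(i),r_n(i))_{n\le n_1}$ the *state* at label $i$. It determines $V_n(i)$ for $n\le n_1$. Let $f(i)\in\{1,\dots,n_1,\infty\}$ be the first such $n$ with $E_i\le V_n(i)$.

Given $f(i)$ and $D_1(i)=E_i$, equations (6)–(8) give the next state by linear rules. For $n<f(i)$,

$$
\begin{gathered}
y_n(i+1)=y_n(i)+D_n(i)-r_n(i),\qquad r_n(i+1)=\beta y_n(i+1),\\
D_{n+1}(i)=g\,y_n(i+1)-y_n(i).
\end{gathered}
$$

For $n\ge f(i)$,

$$
y_n(i+1)=y_n(i),\qquad r_n(i+1)=r_n(i)-D_n(i),\qquad D_{n+1}(i)=0.
$$

So all the feedback enters through the state at label $1$, a point of $[0,N^2]^{2n_1}$.

Compare two runs of these rules with the same $E_i$ and $f(i)$, whose initial coordinates differ by at most $\eta$. Let $\Delta_n$ be the sum over $i$ of the absolute differences in $D_n(i)$. Each step adds $D_n(i)$ to $y_n-r_n$ and then multiplies it by $1$ or $1-\beta$. So the differences in $y_n-r_n$ and in $y_n$ are at most $2\eta+\Delta_n$. Consequently $\Delta_1=0$ and $\Delta_{n+1}\le3N(2\eta+\Delta_n)$. With $\eta=N^{-2n_1}$, the two runs have all their $V_n(i)$ within $N^{-3}$ of each other.

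A *program* consists of an initial state on the grid of mesh $\eta$, together with a list of at most $J=\lceil L^{41}\rceil$ labels at which $f$ is prescribed. The program runs through the labels in order, computing numbers $V_n'(i)$ from its own state. At unlisted labels it takes $f(i)$ to be the first $n$ with $E_i\le V'_n(i)$. There are at most $e^{CL^{41}}$ grid points and $e^{CL^{42}}$ programs. For each program, $V_n'(i)$ depends only on $E_1,\dots,E_{i-1}$.

We claim that w.h.p. some program satisfies

$$
|V_n'(i)-V_n(i)|\le N^{-3}\qquad(i<N,\ n\le n_1). \tag{A1}
$$

Start from the grid point nearest the true state. Whenever the computed $f(i)$ would be wrong, list $i$ with its true value. This maintains (A1), and at each listed label $E_i$ is within $N^{-3}$ of some $V_n'(i)$.

For a fixed program with $J$ listed labels, the probability that all of them have this property is at most $(2n_1N^{-3})^J$. So the probability that the construction ever lists $J$ labels is at most

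$$e^{CL^{41}}\big(N(n_1+1)\big)^J\big(2n_1N^{-3}\big)^J\to0.$$

This proves the claim.

### 3. Exponential overshoots

Let $\mathcal H$ be the family of sequences

$$
h_i=\Big(\max\big\{M_m'(i),\,V_m'(i)+\phi(i)\big\}-3\delta\Big)_+ .
$$

Here $V'$ comes from any program, $M'$ is its running maximum, $0\le m\le n_1$, and $\phi$ is nondecreasing with values in $\delta\mathbb Z\cap[0,L^3]$. Then $|\mathcal H|\le e^{L^{43}}$.

For $n=0$ and for every $n$ in range, some $h\in\mathcal H$ satisfies

$$
\begin{aligned}
M_n(i)&\le h_i+6\delta&&\text{for all }i<N,\\
M_n(i)&\ge h_i&&\text{if }n\le n_1\text{ or }B_n(i)-B_{n_1}(i)\le\delta.
\end{aligned} \tag{A2}
$$

For $n\le n_1$, take $m=n$ and $\phi=0$. For $n>n_1$, take $m=n_1$ and let $\phi$ be $H_n-H_{n_1}$ rounded down, which is nondecreasing in $i$. Then (A2) follows from (10) and (A1), because $\pi_{n_1}\le P_{n_1}/n_1\le L^{-18}$.

Given $h$, call $i<N$ a *candidate* if its overshoot $\xi_i=E_i-h_i$ is positive. Call it *safe* if $\xi_i>C_1+1$. By memorylessness, the candidates' overshoots, read in order, form an initial segment of an independent exponential sequence.

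Let $k$ be the number of candidates in an interval $I$. W.h.p., for all $h\in\mathcal H$, all $I$ and all $R\le R_0:=\lceil L^2\rceil$, these candidates satisfy

$$
\Big|\sum\xi_i-k\Big|\le\delta k+L^{50},\qquad \#\{\xi_i\le6\delta\}\le12\delta k+L^{50}, \tag{A3}
$$

$$
\#\{i:\text{the }R\text{ candidates preceding }i\text{ are all unsafe}\}\le2ke^{-\alpha R}+L^{50}. \tag{A4}
$$

For a fixed block of the independent sequence, Chernoff's inequality bounds each failure probability by $2e^{-L^{46}}$. For (A4), first split the block into $R$ residue classes, within which the indicators are independent. A union bound over $h$, $R$ and the at most $N^2$ blocks completes the argument.

### 4. Few gaps receive many bonuses

Let $R_1=2\lceil L^4\rceil$. Let $X_s$ consist of gap $N$ and all gaps that receive more than $R_1$ bonuses in some stage before $s$. Put $X=\bigcup_sX_s$.

Consider the start of a nonempty stage $s$, with its sequence $h$ from (A2). An open gap outside $X_s$ has collected a total bonus of at most $CL^2R_1L^{-18}\le\delta$ since cycle $n_1$, so it is a candidate. A safe candidate stays open throughout the stage, since $M_n(i)$ rises by at most $C_1$.

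Each bonus to gap $i$ closes the nearest open gap ahead of it. Suppose $i$ receives at least $R$ bonuses in the stage and is not among the first $R$ open gaps. Then the $R$ open gaps preceding it all close. Hence every candidate in the stretch from the first of these gaps to $i-1$ is unsafe.

Take $R=R_1$. Each member of $X_{s+1}\setminus X_s$ falls into one of three cases.

1. It is among the first $R_1$ open gaps.
2. Its $R_1$ open predecessors include at least $R_0$ candidates. By (A4), there are at most $L^{50}+1$ such gaps.
3. Its $R_1$ open predecessors include fewer than $R_0$ candidates, and hence at least $L^4$ members of $X_s$. Each member of $X_s$ is counted in this way by at most $R_0$ gaps. So there are at most $R_0|X_s|/L^4$ such gaps.

Thus $|X_{s+1}|\le(1+2L^{-2})|X_s|+2L^{50}$. There are at most $L^2+1$ stages, so

$$
|X|\le CL^{52}. \tag{A5}
$$

By (A4) and (A5), at most $L^{53}$ consecutive open gaps in the list $1,\dots,N$ can all close in one stage. The bonuses to a given gap close one such run, and possibly a second across gap $N$. At most one further closure, across gap $N$, belongs to the cycle before the stage. So no gap $i<N$ receives more than $L^{54}$ bonuses in a stage.

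The same reasoning applies with $R\le R_0$. After discarding $X_s$, the first $R$ open gaps, and the $R$ open successors of each member of $X_s$, we can apply (A4). This gives

$$
\#\{i\in I:\ i\text{ receives at least }R\text{ bonuses in stage }s\}\le2|I|e^{-\alpha R}+L^{55}. \tag{A6}
$$

### 5. Length equals number

Fix $n$ in stage $s$, with $h$ from (A2). Open gaps outside $X$ are candidates, and candidates with $\xi_i>6\delta$ are open. So (A2), (A3) and (A5) give

$$
\sum_{i\in I\text{ open},\ i<N}\big(E_i-M_n(i)\big)=\big(1+O(\delta)\big)k_n(I)+O(L^{54}). \tag{A7}
$$

By (9), it remains to bound the sum of $\sigma_i=M_n(i)-V_n(i)$ over the same gaps. From the definition of $V_n$, we always have $0\le\sigma_i\le C(1+s)$.

Let $s'=\lfloor(1-\mu)s/(4a)\rfloor$ if $s$ exceeds a large constant, and $s'=0$ otherwise. Put

$$R=\min\big(R_0,\ \lceil K^{-1/2}(1+s)^2\rceil\big).$$

Call an open gap *good* if it receives fewer than $R$ bonuses in each of the stages $s',\dots,s$. By Step 1, these bonuses total at most

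$$C(1+s)RK(1+s)^{-10}\le C\sqrt K(1+s)^{-7}.$$

Take a good gap and a cycle $l\le n$. If $l$ lies in stage $s'$ or later, (10) gives

$$V_l(i)-V_n(i)\le C\sqrt K(1+s)^{-7}+O(L^{-68}).$$

If $l$ lies in an earlier stage, then $s$ is large, and

$$V_l(i)\le\tfrac14(1-\mu)s+C<\tfrac34(1-\mu)s-C\le V_n(i).$$

So good gaps contribute at most $C\big(\sqrt K(1+s)^{-2}+\delta\big)k_n(I)$ to $\sum\sigma_i$.

By (A6), the other open gaps contribute at most

$$C(1+s)^2|I|e^{-\alpha R}+CL^{59}.$$

If $R=R_0$, the first term is below $1$. Otherwise, note that every gap $i<N$ with $E_i>C(1+s)$ is open. So (4) gives $|I|\le e^{C(1+s)}\big(k_n(I)+L^2\big)$. Since $R\ge K^{-1/2}(1+s)^2$, the first term is then at most

$$C\sqrt K(1+s)^{-2}\big(k_n(I)+L^2\big).$$

Gap $N$ adds at most $CL^2$ to the length, and $g^{n-1}=1+O(L^{-70})$. Combining these bounds with (9) and (A7) proves (11), and with it Lemma 1. ∎
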